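# Minimax rates for the random-intercept asymmetric Laplace model with individual-specific scales

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the random-intercept quantile model with $n$ independent individuals, Gaussian random effects of variance $\phi$, and asymmetric Laplace errors. Each individual has its own unknown scale in a fixed interval $[a,b]$, with $0<a<b$, and the other parameters lie in compact intervals. The numbers of measurements are arbitrary. If $m$ individuals are measured at least twice, we prove that the minimax error for $\phi$ is of order
$$\min\big\{m^{-1/2},\ n^{-1/2}\exp\big((\kappa+o(1))(\log n)^{2/3}\big)\big\},$$
with an explicit $\kappa>0$. No estimator of $\phi$, penalized or not, is therefore uniformly root-$n$ consistent unless a positive fraction of the individuals is replicated. Away from the median, the intercept has the same rate, and the power $2/3$ becomes $1/3$ when $\phi$ is known. At the median, the intercept has rate $n^{-1/2}$, while $\kappa$ jumps up by the factor $4^{1/3}$.

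**Keywords:** Asymmetric Laplace Distribution, Linear Quantile Mixed Models, Incidental Parameters, Minimax Lower Bounds, Harmonic Measure

## 1 Introduction

This article determines how much replication is needed to separate between-individual from within-individual variability in a heteroscedastic quantile model.

Mixed models based on the asymmetric Laplace distribution were developed by Geraci and Bottai (2007, 2014), with one scale shared by all individuals. Alcaraz, Durrieu and Poterie (2024) give each individual its own scale, in order to measure the diet diversity of fish species. Their theory lets the number of measurements of every individual tend to infinity and treats the random-effect variance $\phi$ as given. Their application uses species with at least nine measurements. They report that the two sources of variability can be hard to tell apart, and they ask for a framework in which $\phi$ is estimated jointly with the other parameters.

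We find how far their sampling condition can be relaxed when the individuals are independent, their number $n$ grows, and the scales lie in a fixed compact interval. Two measurements on a positive fraction of the individuals are sufficient for root-$n$ estimation of $\phi$. They are also necessary. Yet individuals seen only once still give a nearly parametric rate, and we compute the loss with its exact constant.

The scales are incidental parameters in the sense of Neyman and Scott (1948). Ishwaran (1999) showed that such parameters can rule out the root-$n$ rate in mixtures of exponential families. The closest rate results known to us are those of Matias (2002) and Butucea and Matias (2005). They estimate the noise level in a convolution under a tail condition on the Fourier transform of the other component, and their optimal rates are logarithmic. These results do not determine the rate for asymmetric Laplace scale mixtures, which turns out to be much faster.

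Several of our tools are classical. Reducing a minimax problem to a modulus of continuity goes back to Donoho and Liu (1991), and Polyanskiy and Wu (2021) evaluate such moduli by complex analysis. Brown and Grabovsky (2024) study related extrapolation problems. Our extremal function multiplies together the windows of van der Maas (1954), in the manner of Ingham (1934).

Section 2 presents the model, the estimators and the theorems, and derives the theorems from two analytic propositions. Section 3 discusses their scope. The propositions are proved in the supplementary material.

## 2 Model and estimation

### 2.1 A heteroscedastic model with arbitrary numbers of measurements

We observe
$$Y_{ij}=\psi+\nu_i+\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le n_i,\tag{1}$$
where $\nu_i\sim\mathcal N(0,\phi)$ and $\epsilon_{ij}\sim ALD(0,\sigma_i,\tau)$. The error density is $\tau(1-\tau)\sigma_i^{-1}\exp(-\rho_\tau(u/\sigma_i))$, with $\rho_\tau(u)=u(\tau-\mathbb 1_{u<0})$. This is the model of Alcaraz et al. (2024) with an intercept only and $\Sigma=I$.

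Replacing $Y$ by $-Y$ if necessary, we take $\tau\le1/2$ in all constructions and proofs. Put
$$r=(1-\tau)/\tau,\qquad J=[s_0,s_1]=[\tau/b,\tau/a],$$
where $[a,b]$ is the range of the scales. For $z=x+iy$, let
$$g_s(z)=\frac{s}{s-z},\qquad k_s(z)=\frac{rs^2}{(s-z)(rs+z)}.$$
Then $k_s$ is the moment generating function of $ALD(0,\tau/s,\tau)$. For a real signed measure $\Gamma$ on $J$, we write $g_\Gamma=\int g_s\,d\Gamma$ and $k_\Gamma=\int k_s\,d\Gamma$, and $\|\Gamma\|$ denotes total variation.

We use two estimators. The first uses the individuals with $n_i\ge2$. By scale equivariance, there are $c_1,c_2$ depending only on $\tau$ such that $U_i=Y_{i1}-c_1|Y_{i1}-Y_{i2}|$ satisfies
$$\mathbb EU_i=\psi,\qquad \mathbb E\big[U_i^2-c_2(Y_{i1}-Y_{i2})^2\big]=\psi^2+\phi.\tag{2}$$
We replace these expectations by averages and solve for $(\psi,\phi)$.

The second uses one measurement per individual. The function $\hat\Lambda(z)=n^{-1}\sum_ie^{zY_{i1}}$ has mean
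$$\Lambda_\theta(z)=e^{\psi z+\phi z^2/2}k_G(z),\qquad\theta=(\psi,\phi,G),$$
where $G$ is the empirical law of the $\tau/\sigma_i$. Fix $0<p<s_0/2$ and set
$$\hat\theta\in\arg\min_{\theta'}\ \sup_{|x|\le p,\ |y|\le\log n}|\hat\Lambda(z)-\Lambda_{\theta'}(z)|.\tag{3}$$
The minimum is over the values of $(\psi,\phi)$ allowed below and all probability measures on $J$.

### 2.2 Theoretical results

We make three assumptions.

**A1.** The level $\tau\in(0,1)$ is known, and all the $\nu_i$ and $\epsilon_{ij}$ are independent.

**A2.** The parameters satisfy $|\psi|\le\psi_+$, $\phi\in[\phi_-,\phi_+]$ and $\sigma_i\in[a,b]$, for known constants $\psi_+>0$, $0<\phi_-<\phi_+$ and $0<a<b$.

**A3.** The numbers $n_i\ge1$ are nonrandom, and $m$ of them are at least $2$.

Assumption **(A3)** covers every fixed design, including $m=0$. Let $\mathrm{Risk}(\phi)$ and $\mathrm{Risk}(\psi)$ be the minimax root mean squared errors over the set in **(A2)**, taken over all estimators. With $0^{-1/2}=\infty$, define
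$$\varrho_\alpha(t)=\min\big\{m^{-1/2},\ n^{-1/2}\exp(t(\log n)^\alpha)\big\}$$
and
$$\kappa=\frac34\,\phi_+^{1/3}\left(\frac{c_\tau}{\pi}\,\mathrm{AGM}\Big(\frac1a,\ \frac1a-\frac1b\Big)\right)^{2/3},\qquad c_\tau=\begin{cases}\min(\tau,1-\tau),&\tau\ne1/2,\\ 1,&\tau=1/2,\end{cases}$$
where AGM is the arithmetic-geometric mean. The positive constants $c,C$ may change from line to line. They never depend on $n$ or on the design.

**Theorem 1.** *Assume (A1) to (A3), and let $\iota>0$. For all large $n$ and every design,*
$$c\,\varrho_{2/3}(\kappa-\iota)\le\mathrm{Risk}(\phi)\le C\,\varrho_{2/3}(\kappa+\iota).$$
*If $\tau\ne1/2$, the same bounds hold for $\mathrm{Risk}(\psi)$. If $\tau=1/2$, then $cn^{-1/2}\le\mathrm{Risk}(\psi)\le Cn^{-1/2}$.*

In particular, $\mathrm{Risk}(\phi)=O(n^{-1/2})$ if and only if $\liminf m/n>0$. The loss comes entirely from heteroscedasticity. With a common unknown scale in $[a,b]$, the first, second and fourth cumulants give root-$n$ estimators even when $m=0$.

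For the intercept, knowing $\phi$ reduces the loss but does not remove it.

**Theorem 2.** *Assume (A1) to (A3), except that $\phi>0$ is fixed and known, and let $\tau\ne1/2$. For all large $n$ and every design, the minimax error $\mathrm{Risk}_0(\psi)$ satisfies*
$$c\,\varrho_{1/3}(c)\le\mathrm{Risk}_0(\psi)\le C\,\varrho_{1/3}(C).$$

These results also apply to the mean dispersion $\bar\sigma=n^{-1}\sum_i\sigma_i$. The average of the $Y_{i1}$ has mean $\psi+\frac{1-2\tau}{\tau(1-\tau)}\bar\sigma$ and variance $O(1/n)$. For $\tau\ne1/2$, the minimax errors for $\bar\sigma$ and $\psi$ are thus proportional, up to an additive $O(n^{-1/2})$.

### 2.3 Proofs

Let $(Rf)(z)=r^{-1}f(-z/r)$. Direct calculation gives $Rg_s=r^{-1}g_{-rs}$ and
$$k_s=(1-\tau)(I+R)g_s,\qquad zk_s=rs(g_s-k_s),\qquad \big(z^2+(r-1)sz\big)k_s=rs^2(k_s-1).\tag{4}$$
We use the strips $S=\{-rs_0/2\le x\le s_0/2\}$ and $S_p=\{|x|\le p\}$, with the norms
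$$\|f\|_{\vartheta,S}=\sup_{z\in S}|f(z)|e^{-\vartheta y^2/2}$$
and $\|f\|_{\vartheta,S_p}$ defined likewise. In each of them, $R$ has norm at most $1/r$.

Set $d=1$ if $\tau<1/2$ and $d=2$ if $\tau=1/2$. For $0<p\le s_0/2$, put
$$\omega_p=\frac{\pi}{2\,\mathrm{AGM}(s_1+s_0-2p,\ s_1-s_0)},\qquad\gamma(\vartheta,p)=\frac34\vartheta^{1/3}\Big(\frac d{\omega_p}\Big)^{2/3}.$$
Then $\gamma$ is continuous and $\kappa=2^{-2/3}\gamma(\phi_+,s_0/2)$.

**Proposition 1** (approximation). *Fix $\vartheta>0$ and $0<\gamma'<\gamma(\vartheta,s_0/2)$. For all large $L$:*

*(a) some $\Gamma$ with $\|\Gamma\|\le Ce^L$ satisfies $\|1-k_\Gamma\|_{\vartheta,S}\le\exp(-\gamma'L^{2/3})$;*

*(b) if $\tau<1/2$, some $\Gamma$ with $\|\Gamma\|\le Ce^L$ satisfies $\|g_{s_0}-k_\Gamma\|_{\vartheta,S}\le\exp(-cL^{1/3})$.*

**Proposition 2** (stability). *Fix $\vartheta>0$, $0<p<s_0/2$ and $\gamma'>\gamma(\vartheta,p)$. The following holds for all large $L$. Let $G,G'$ be probability measures on $J$, let $\xi,\eta\in[-1,1]$, and put*
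$$f=(\xi z+\eta z^2)k_G+k_G-k_{G'}.$$
*If $\|f\|_{\vartheta,S_p}\le e^{-L}$, then $|\xi|+|\eta|\le\exp(-L+\gamma'L^{2/3})$. If moreover $\eta=0$, then $|\xi|\le\exp(-L+CL^{1/3})$.*

**Proof of the lower bounds in Theorems 1 and 2.** Let $L=\frac12\log n-(\log n)^{3/4}$, and make the following choices.

- For Theorem 1, take $\phi_0\in(\phi_-,\phi_+)$, $0<\vartheta<\phi_0$, $q(z)=z^2+(r-1)s_0z$ and $M=\exp(\gamma'L^{2/3})$, with $\gamma'$ as in Proposition 1.
- For Theorem 2, take $\phi_0=\phi$, $0<\vartheta<\phi_0$, $q(z)=z$ and $M=\exp(cL^{1/3})$.

By (4) and Proposition 1, there is a measure $\Gamma$ with
$$\|\Gamma\|\le Ce^L,\qquad\|qk_{s_0}-k_\Gamma\|_{\vartheta,S}\le C/M.$$
Evaluation at $z=0$ gives $|\Gamma(J)|\le C/M$. After subtracting $\Gamma(J)\delta_{s_0}$, we may assume that $\Gamma(J)=0$.

Put $h=c_0\min(m^{-1/2},Mn^{-1/2})$ and $t=h\Gamma^+(J)$, where $0<c_0\le1$. Both are at most $1/M$ for large $n$. Define the probability measures
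$$G_0=(1-t)\delta_{s_0}+h\Gamma^+,\qquad G_1=(1-t)\delta_{s_0}+h\Gamma^-.$$
Let $\psi_0=0$, and define $(\psi_1,\phi_1)$ by $\psi_1z+\phi_1z^2/2=\phi_0z^2/2+hq(z)$. These values are admissible for large $n$.

Under hypothesis $j\in\{0,1\}$, the common parameters are $(\psi_j,\phi_j)$. Replicated individuals have $\sigma_i=b$. For the others, the $\tau/\sigma_i$ are drawn independently from $G_j$.

Let $f_j$ be the density of an unreplicated observation. The moment generating function of $f_1-f_0$ is
$$e^{\phi_0z^2/2}\big[(e^{hq}-1-hq)k_{G_1}+hq\,(k_{G_1}-k_{s_0})+h(qk_{s_0}-k_\Gamma)\big].$$
On $S$, its modulus is at most $C(h/M)e^{-cy^2}$, because $h,t\le1/M$ and $\vartheta<\phi_0$. Since $G_0(\{s_0\})\ge1/2$, we also have $f_0(u)\ge c\min(e^{-s_0u},e^{rs_0u})$. Plancherel's identity on the two edges of $S$ gives
$$\mathrm{KL}(f_1,f_0)\le\int\frac{(f_1-f_0)^2}{f_0}\le C\int(f_1-f_0)^2(e^{s_0u}+e^{-rs_0u})\,du\le\frac{Ch^2}{M^2}.$$

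For a replicated individual, the conditional law of the data given $\psi+\nu_i$ is the same under both hypotheses. Its divergence is thus at most that between the two laws of $\psi+\nu_i$, which is $O(h^2)$ whatever $n_i$ is.

The total divergence is at most $C(nh^2/M^2+mh^2)\le Cc_0^2$. For small $c_0$, Le Cam's two-point inequality bounds the errors for $\phi$ and $\psi$ below by $c|\phi_1-\phi_0|$ and $c|\psi_1|$. In Theorem 1, these differences are $2h$ and $(r-1)s_0h$, and $\gamma'$ can be taken arbitrarily close to $2^{2/3}\kappa$. In Theorem 2, $\psi_1=h$.

Finally, taking all $\sigma_i=b$ and shifting only $\psi$ by $c_0n^{-1/2}$ gives $\mathrm{Risk}(\psi)\ge cn^{-1/2}$ for every $\tau$. ∎

**Proof of the upper bounds in Theorems 1 and 2.** The estimator based on (2) has error $O(m^{-1/2})$. For $\tau=1/2$, the average of the $Y_{i1}$ estimates $\psi$ with error $O(n^{-1/2})$. It remains to study (3), in which $\phi$ is held at its known value for Theorem 2.

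On a strip slightly wider than $S_p$, the variance of $\hat\Lambda(z)$ is at most $C/n$. By the mean value inequality for analytic functions, the squared supremum in (3), at the true $\theta$, has expectation $O(n^{-1}\log n)$. On the part of $S_p$ where $|y|\ge\log n$, every $\Lambda_{\theta'}$ is $O(1/n)$. Hence
$$\varepsilon=\max\Big(n^{-1/2},\ \sup_{S_p}|\Lambda_{\hat\theta}-\Lambda_\theta|\Big)\quad\text{satisfies}\quad\mathbb E\varepsilon^2\le Cn^{-1}\log n.$$

Put $\xi=\hat\psi-\psi$, $\eta=(\hat\phi-\phi)/2$ and $\Delta=|\xi|+|\eta|$. Since $z^2k_G(z)$ has a nonzero limit at infinity, $\Lambda_\theta$ determines $(\psi,\phi)$. The parameter set is compact, with the weak topology for $G$. Therefore $\Delta\to0$ uniformly as $\varepsilon\to0$.

Divide $\Lambda_{\hat\theta}-\Lambda_\theta$ by $e^{\psi z+\phi z^2/2}$ and use $|e^w-1-w|\le|w|^2e^{|w|}$. For small $\varepsilon$, this gives
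$$\big\|(\xi z+\eta z^2)k_{\hat G}+k_{\hat G}-k_G\big\|_{\phi_+,S_p}\le C(\varepsilon+\Delta^2).$$
Apply Proposition 2 with $e^{-L}$ equal to the right-hand side. If $\Delta^2>\varepsilon$, it yields $\Delta\le C\Delta^{3/2}$, which is impossible for small $\Delta$. So $\Delta^2\le\varepsilon$, and
$$\Delta\le C\varepsilon\exp\big(\gamma'(\tfrac12\log n)^{2/3}\big).$$
This bound also holds when $\varepsilon$ is not small, because $\Delta$ is bounded. Taking second moments, with $p$ close to $s_0/2$ and $\gamma'$ close to $\gamma(\phi_+,p)$, proves Theorem 1. When $\phi$ is known, $\eta=0$, and the last assertion of Proposition 2 proves Theorem 2 in the same way. ∎

## 3 Discussion

The last identity in (4) explains the lower bound. To first order, a suitable joint change of $\psi$ and $\phi$ has the same effect as adding or removing a few individuals of scale zero. Proposition 1 shows that, after Gaussian smoothing, a signed mixture of scales in $[a,b]$ imitates scale zero very closely. The two hypotheses we construct are almost homoscedastic, since only a vanishing proportion of the scales differs from $b$.

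The lower bounds cover all estimators, including the penalized class of Alcaraz et al. (2024). They remain valid when covariates are added, since the slopes can be held fixed. The upper bounds are proved only for model (1), and we make no claim about the cost of computing (3). The constant in the exponent of Theorem 2, the case $a=0$ and correlated random effects remain open.

## References

- Alcaraz, A., Durrieu, G. and Poterie, A. (2024), 'Quantile regression for longitudinal data with controlled within-individual variance', hal-04542939.
- Brown, H. J. and Grabovsky, Y. (2024), 'On feasibility of extrapolation of completely monotone functions', arXiv:2401.15178.
- Butucea, C. and Matias, C. (2005), 'Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model', *Bernoulli* **11**, 309–340.
- Donoho, D. L. and Liu, R. C. (1991), 'Geometrizing rates of convergence, II', *The Annals of Statistics* **19**, 633–667.
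- Geraci, M. and Bottai, M. (2007), 'Quantile regression for longitudinal data using the asymmetric Laplace distribution', *Biostatistics* **8**, 140–154.
- Geraci, M. and Bottai, M. (2014), 'Linear quantile mixed models', *Statistics and Computing* **24**, 461–479.
- Ingham, A. E. (1934), 'A note on Fourier transforms', *Journal of the London Mathematical Society* **9**, 29–32.
- Ishwaran, H. (1999), 'Information in semiparametric mixtures of exponential families', *The Annals of Statistics* **27**, 159–177.
- Matias, C. (2002), 'Semiparametric deconvolution with unknown noise variance', *ESAIM: Probability and Statistics* **6**, 271–292.
- Nehari, Z. (1952), *Conformal Mapping*, McGraw-Hill.
- Neyman, J. and Scott, E. L. (1948), 'Consistent estimates based on partially consistent observations', *Econometrica* **16**, 1–32.
- Polyanskiy, Y. and Wu, Y. (2021), 'Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens', arXiv:1902.05616.
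- van der Maas, G. J. (1954), 'A simplified calculation for Dolph-Tchebycheff arrays', *Journal of Applied Physics* **25**, 121–124.

## SUPPLEMENTARY MATERIAL

Constants in this part do not depend on $L$, which is always taken large.

### Three classical tools

**Cauchy representation.** Let $F$ be bounded and analytic on $\hat{\mathbb C}\setminus J$, with $F(\bar z)=\overline{F(z)}$. Shrinking a contour onto $J$ gives
$$F=F(\infty)+g_\Gamma,\qquad\|\Gamma\|\le C\sup|F|.\tag{5}$$
The density of $\Gamma$ at $s$ is the jump of $F$ divided by $2\pi is$. With two cuts, there is one Cauchy integral for each cut.

**An elliptic integral.** For $0<p\le s_0/2$, let $J^*=2p-J$ and
$$W(z)=\int_{z-p}^\infty\frac{dt}{\sqrt{(t^2-(s_0-p)^2)(t^2-(s_1-p)^2)}}.$$
This function maps $\hat{\mathbb C}\setminus(J\cup J^*)$ conformally onto the strip $|\mathrm{Re}\,w|<\omega_p$, taken modulo an imaginary period $i\varpi$ (Nehari (1952), Chapter VI). The stated value of $\omega_p$ is Gauss's formula for $W(s_1)$.

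The principal branch satisfies $W(z)\sim1/z$ at infinity. The real part of $W$ is continuous on the sphere and positive for $x>p$. It equals $\omega_p$ on $J$, zero on the line $x=p$, and $-\omega_p$ on $J^*$. On that line, the principal branch has the smallest modulus, so every branch satisfies
$$|W(p+iy)|\ge\int_{|y|}^\infty\frac{dt}{(t+s_1)^2}=\frac1{|y|+s_1}.\tag{6}$$

**The Joukowski map.** The function $\chi(z)=(\sqrt{z^2+T^2}-z)/T$ maps $\hat{\mathbb C}\setminus[-iT,iT]$ conformally onto the unit disc, with $\chi(z)\sim T/(2z)$ at infinity. The harmonic function
$$H(z)=\tfrac{T^2}2\,\mathrm{Re}(1-\chi^2)=\mathrm{Re}\big(z\sqrt{z^2+T^2}-z^2\big)$$
is nonnegative. It equals $y^2$ on the slit and $T^2/2$ at infinity.

### Proof of Proposition 1

Here $p=s_0/2$ and $\omega=\omega_p$.

**Lemma 1.** *Fix $\vartheta>0$ and $0<\gamma_0<\frac34\vartheta^{1/3}\omega^{-2/3}$. There is a constant $A$ such that, for large $L$, some $E$ analytic on $\hat{\mathbb C}\setminus J$ satisfies $E(\bar z)=\overline{E(z)}$, $E(\infty)=1$, $|E|\le e^L$, and*
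$$|E(z)|\le\exp(-\gamma_0L^{2/3}+\vartheta y^2/2)\qquad\text{for }-rs_1\le x\le p,\tag{7}$$
$$|E(z)|\ge\exp(-\gamma_0L^{2/3}/2)\qquad\text{for }|z|\ge AL^{1/3}.\tag{8}$$

*Proof.* Choose $\vartheta_0<\vartheta$ with $\gamma_0<\frac34\vartheta_0^{1/3}\omega^{-2/3}$. Put
$$\lambda=\tfrac32\vartheta_0,\qquad D=\lambda\sum_{j=1}^Kj^2,\qquad Q=\lambda K^2/2,$$
where $K$ is the largest integer with $2D\omega\le L$. Then $K\sim(L/(\vartheta_0\omega))^{1/3}$ and $Q\sim\frac34\vartheta_0^{1/3}(L/\omega)^{2/3}$.

*Step 1: a function on the strip.* For $w=u+iv$ with $|u|\le\omega$, define the analytic function
$$\Psi(w)=\frac{e^{Dw}}{1-w^2/(4\omega^2)}\prod_{j=1}^K\frac{\cosh\big(\lambda j\sqrt{1+j^2w^2}\big)}{\cosh(\lambda j)}.$$
We have $\Psi(0)=1$ and
$$\log\big((1+v^2)|\Psi(w)|\big)\le Du+\lambda\sum_jj\,\big|\mathrm{Re}\sqrt{1+j^2w^2}\big|-Q+CK.$$
We bound the sum in three ways.

- In the whole strip, $|\mathrm{Re}\sqrt{1+j^2w^2}|\le\sqrt{1+j^2u^2}\le j\omega+1/(2j\omega)$.
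- One of the two square roots lies within $1/|jw|$ of $jw$. So $|\mathrm{Re}\sqrt{1+j^2w^2}|\le j|u|+C/j$ when $|v|\ge\varpi/2$.
- When $u=0$, the summand $j\sqrt{(1-j^2v^2)_+}$ is unimodal in $j$. Comparison with its integral bounds the sum by $\min(1/(3v^2),K^2/2)+K$.

Consequently,
$$\log\big((1+v^2)|\Psi(w)|\big)\le-Q+CK+\begin{cases}D(u+\omega)&\text{always},\\ 2D|u|&\text{if }|v|\ge\varpi/2,\\ \min(\vartheta_0/(2v^2),Q)&\text{if }u=0.\end{cases}\tag{9}$$

*Step 2: transfer to the plane.* The sum
$$\tilde E(z)=\sum_{l\in\mathbb Z}\Psi(W(z)+il\varpi)$$
is single-valued and analytic off $J\cup J^*$. By (9), it is bounded by $e^{L-Q+CK}$, its boundary values on $J^*$ are at most $e^{-Q+CK}$, and $\tilde E(\infty)=1+O(e^{-Q+CK})$.

Let $E^*$ be its Cauchy integral over $J^*$, so that $|E^*(z)|\le e^{-Q+CK}/\mathrm{dist}(z,J^*)$. Set
$$E=(\tilde E-E^*)/\tilde E(\infty).$$
This function is analytic off $J$, has the required symmetry, and equals $1$ at infinity. It is at most $e^L$ near $J$, hence everywhere by the maximum principle.

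*Step 3: the bound (7).* By (6) and (9), for real $t$ and $y$,
$$\begin{aligned}\log|E(p+it)|&\le-Q+CK+\min\big(\vartheta_0(|t|+s_1)^2/2,\ Q\big)\\&\le-Q+CK+\vartheta y^2/2+\min\big(C(t-y)^2,\ Q\big).\end{aligned}$$
Apply the Poisson inequality in the half-plane $x<p$. At a point $x+iy$ with $p-x$ bounded, the Poisson integral of the last term is $O(\sqrt Q)=O(K)$. This proves (7).

*Step 4: the bound (8).* If $|z|\ge AL^{1/3}$, the principal value $w=W(z)$ satisfies $|w|\le C/(AK)$. For large $A$, we then have $\sqrt{1+j^2w^2}=1+O(j^2|w|^2)$. Since $|\cosh\zeta|\ge\sinh|\mathrm{Re}\,\zeta|$,
$$\log|\Psi(w)|\ge-D|w|-CK^4|w|^2-CK\ge-CQ/A-CK.$$
By (9), the terms with $l\ne0$ and $E^*$ contribute at most $\exp(-Q+CQ/A+CK)$. A sufficiently large $A$ gives (8). ∎

**Part (a).** Suppose that $\tau<1/2$. By (5), $E=1-g_\Gamma$ with $\|\Gamma\|\le Ce^L$. Since $(1-\tau)(1+1/r)=1$, identity (4) gives $1-k_\Gamma=(1-\tau)(I+R)E$. Its norm is at most $\|E\|_{\vartheta,S}$, so (7) with $\gamma_0=\gamma'$ proves the claim.

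Suppose that $\tau=1/2$. Apply Lemma 1 with $\vartheta/2$ and $\gamma_0=\gamma'/2$. This is allowed because $2\cdot\frac34(\vartheta/2)^{1/3}\omega^{-2/3}=\gamma(\vartheta,p)$. The function $E(z)E(-z)$ is even. It is bounded by $e^L$, since $|E|\le1$ on $-J$ by (7). Its Cauchy representation therefore has the form
$$1-\tfrac12\big(g_\Gamma(z)+g_\Gamma(-z)\big)=1-k_\Gamma(z),\qquad\|\Gamma\|\le Ce^L.$$
Applying (7) to both factors proves the claim.

**Part (b).** Let $T=L^{1/3}$ and take $E$ from Lemma 1. The function
$$F_0=(1-\tau)^{-1}\sum_{l\ge0}(-1/r)^lg_{(-r)^ls_0}$$
solves $(1-\tau)(I+R)F_0=g_{s_0}$. By (4), it suffices to approximate $F_0$ by some $g_\Gamma$.

Put $\beta=\gamma_0/(12A)$. In the series, replace each $g_t$ by
$$g_t(z)\big(1-e^{-\mathrm{sgn}(t)(t-z)\beta T}\big).$$
This is the moment generating function of a one-sided exponential law restricted to $[-\beta T,\beta T]$. The resulting function $F$ is entire, with $|F(z)|\le Ce^{\beta T|z|}$. On $S$, it satisfies $|F|\le C$ and $|F-F_0|\le Ce^{-\beta s_0T/2}$.

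Now define
$$F_1(z)=\frac1{2\pi i}\oint_{|t|=\rho}F(t)\,\frac{1-E(z)/E(t)}{t-z}\,dt.$$
By (8), this does not depend on $\rho\ge AT$. It is analytic off $J$, vanishes at infinity, and is bounded by $e^{L+CT^2}$. By (5), $F_1=g_\Gamma$ with $\|\Gamma\|\le e^{2L}$.

Let $z\in S$. If $|z|\le2AT$, take $\rho=3AT$. Cauchy's formula, (7) and (8) give
$$|F(z)-F_1(z)|=\left|\frac{E(z)}{2\pi}\oint\frac{F(t)\,dt}{E(t)(t-z)}\right|\le C\exp(-\gamma_0T^2/4+\vartheta y^2/2).$$
If $|z|>2AT$, take $\rho=AT$. The same bound then holds for $|F_1(z)|$, and $|F(z)|\le C\le Ce^{-cT^2+\vartheta y^2/2}$.

Hence $\|F_0-g_\Gamma\|_{\vartheta,S}\le e^{-cT}$. Replacing $L$ by $L/2$ completes the proof. ∎

### Proof of Proposition 2

**Lemma 2.** *Let $\mathcal J=J$ if $d=1$ and $\mathcal J=J\cup(-J)$ if $d=2$. Suppose that $F$ is analytic on $\hat{\mathbb C}\setminus\mathcal J$, that $|F(z)|\le C(1+1/\mathrm{dist}(z,\mathcal J))$, and that $\|F\|_{\vartheta,S_p}\le e^{-L}$. Then, uniformly in $F$,*
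$$\log|F(\infty)|\le-L+(\gamma(\vartheta,p)+o(1))L^{2/3}.$$

*Proof.* Take $T=(dL/(\vartheta\omega_p))^{1/3}$, and let $\mathcal Q$ be the rectangle $|x|\le p$, $|y|\le T$. On $\mathcal Q$, we have $z^2(z^2+T^2)=-y^2(T^2-y^2)+O(T^3)$. The real part of its square root is thus $O(T^{3/2})$, and $H\ge y^2-CT^{3/2}$ there.

The map
$$\zeta(z)=p+2T\,\frac{1-\chi(z-p)}{1+\chi(z-p)}$$
sends the complement of the right side of $\mathcal Q$ conformally onto the half-plane $x>p$. It satisfies $\zeta(\infty)=p+2T$, and $\zeta(z)\to z$ locally uniformly in $x>p$ as $T\to\infty$. Put $U=\mathrm{Re}\,W\circ\zeta\ge0$. Then $U(\infty)\sim1/(2T)$.

Fix $\iota>0$. Choose a small compact neighbourhood $V$ of $J$ on which $\mathrm{Re}\,W>\omega_p/(1+\iota)$. For large $T$, the function $U$ is harmonic outside $\mathcal Q\cup V$ and is at least $\omega_p/(1+\iota)$ on $V$. The inequality
$$\log|F(z)|\le-L+\frac\vartheta2H(z)+CT^{3/2}+\frac{(1+\iota)L}{\omega_p}\big(U(z)+(d-1)U(-z)\big)$$
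therefore holds on $\partial\mathcal Q$, on $\partial V$, and on $-\partial V$ when $d=2$. By the maximum principle it holds at infinity, where it reads
$$\log|F(\infty)|\le-L+\frac{\vartheta T^2}4+(1+\iota+o(1))\frac{dL}{2\omega_pT}+CT^{3/2}.$$
Since $\vartheta T^2/4+dL/(2\omega_pT)=\gamma(\vartheta,p)L^{2/3}$ and $\iota$ is arbitrary, the lemma follows. ∎

Write $\langle s^j\rangle=\int s^j\,dG\ge s_0^j$.

**The case $\tau=1/2$.** The odd part of $f$ is $\xi zk_G$. Evaluation at $z=i$ gives $|\xi|\le Ce^{-L}$. By (4), the even part is $k_\Gamma-\eta\langle s^2\rangle$ with $\|\Gamma\|\le C$. Lemma 2 then bounds $\eta$ as required.

**The case $\tau<1/2$.** Put
$$d\mu(s)=rs\big(\xi-(r-1)\eta s\big)\,dG(s).$$
By (4), $f=k_\Gamma-r\eta\langle s^2\rangle+g_\mu$ for some $\Gamma$ with $\|\Gamma\|\le C$. Since $r>1$, we may apply $(I+R)^{-1}=\sum_l(-R)^l$. The resulting function
$$\tilde f=(1-\tau)\big(g_\Gamma-r\eta\langle s^2\rangle\big)+\sum_{l\ge0}(-1/r)^l\int g_{(-r)^ls}\,d\mu(s)\tag{10}$$
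satisfies $\|\tilde f\|_{\vartheta,S_p}\le Ce^{-L}$. We show that the series is negligible, using the fact that $\mu$ changes sign at most once.

*Step 1: two test functions.* Take $T=L^{1/3}$, and define
$$B=\frac{e^{-1/T}-\chi}{1-e^{-1/T}\chi},\qquad Z=\exp\Big(-\frac{\vartheta T^2}4(1-\chi^2)\Big),\qquad P_j=\chi^jB^\ell Z\quad(j=2,3),$$
where $\ell=2\lceil C_0L\rceil$. On $J$, $B(x)$ tends uniformly to $(x-1)/(x+1)$. We can thus choose the constant $C_0$ so that $|P_j|\le e^{-L}$ on $J$. On both sides of the slit $[-iT,iT]$, we have $|P_j|=e^{-\vartheta y^2/2}$. At infinity, $P_j=O(z^{-2})$.

Integrate counterclockwise around the slit. Cauchy's formula gives $\oint P_j=0$ and $\frac1{2\pi i}\oint g_tP_j=tP_j(t)$ for real $t\ne0$. Multiplying (10) by $P_j$ and integrating therefore gives
$$\Big|\int\Pi_j\,d\mu\Big|\le CTe^{-L},\qquad\text{where }\ \Pi_j(s)=s\sum_{l\ge0}P_j\big((-r)^ls\big).\tag{11}$$

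*Step 2: the term $l=1$ dominates.* For $x>0$, we have $\chi(\pm x)=\pm\exp(-\mathrm{arsinh}(x/T))$. This gives the following facts on the real axis.

- $B(x)$ increases to $e^{-1/T}$, so $|B(x)|^{\ell-1}\le e^{-cT^2}$ for $x\ge s_0$.
- $B(-x)$ is positive and decreasing in $x$, with $1-x/T^2\le B(-x)\le1$.
- $Z(\pm x)$ lies in $(0,1]$ and decreases in $x$. For bounded $x$, it equals $\exp(-(1+o(1))\vartheta Tx/2)$.
- $\sum_l\chi((-r)^ls)^2\le C\log T$ for $s\in J$.
- $|tP_j'(t)|\le T^C\chi(t)^2|B(t)|^{\ell-1}Z(t)$ for real $t\ne0$.

For $s\in J$, the term $P_j(-rs)$ thus has modulus at least $e^{-CT}$. The terms with even $l$ total at most $e^{-cT^2}$. Those with odd $l\ge3$ total at most $e^{-cT}|P_j(-rs)|$, because $Z(r^3s)/Z(rs)\le e^{-cT}$. Differentiation costs only a power of $T$. Hence, on $J$,
$$\Pi_j(s)=sP_j(-rs)(1+e_j(s)),\qquad|e_j|+|e_j'|\le e^{-cT}.$$
In particular, $\Pi_2\ge e^{-CT}$ and $|\Pi_2'|\le T^C$. Since $\frac d{ds}\chi(-rs)\sim r/T$, the ratio $\Theta=\Pi_3/\Pi_2$ is bounded and satisfies $\Theta'\ge1/(2T)$.

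*Step 3: positivity.* Choose $s_*\in J$ such that $(s-s_*)\,d\mu$ has constant sign. Then $\Pi_2(\Theta-\Theta(s_*))\,d\mu$ also has constant sign, and its integral is $O(Te^{-L})$ by (11). This bounds $\int|s-s_*|\,d|\mu|$. Using (11) again with $j=2$, together with the bound on $\Pi_2'$, we obtain
$$|\mu(J)|+\int|s-s_*|\,d|\mu|\le e^{-L+CT}.\tag{12}$$
Now $\mu(J)=r(\xi\langle s\rangle-(r-1)\eta\langle s^2\rangle)$. So (12) proves the assertion for $\eta=0$.

In general, for real $t$ with $|t|\ge s_0$ and $z\in S_p$, we have $|g_t|\le2$ and $|t\,\partial_tg_t|=|g_t(g_t-1)|\le6$. By (12), the series in (10) is at most $e^{-L+CT}$ on $S_p$. Therefore
$$\big\|g_\Gamma-r\eta\langle s^2\rangle\big\|_{\vartheta,S_p}\le e^{-L+CL^{1/3}}.$$
Lemma 2 with $d=1$ gives $|\eta|\le\exp(-L+(\gamma(\vartheta,p)+o(1))L^{2/3})$. The bound on $\mu(J)$ gives the same estimate for $\xi$. ∎
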